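\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assn}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ncl}{\mathcal N}
\newcommand{\Ccl}{\mathcal C}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\title{Regularization Thresholds for Score-based Sampling\\ of Optimal Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

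\begin{document}
\maketitle

\begin{abstract}
We study the problem of sampling the Sinkhorn coupling, conditionally on a source point, from a pretrained score model of the target and nearly optimal dual potentials. Daniels, Maunu and Hand proposed Langevin dynamics for this task and asked whether a small regularization $\lambda$ accelerates mixing, in particular for targets that are not log-concave. We prove that it does, and we determine the range of $\lambda$ in which any method can succeed. For a Gaussian source and targets on $\R^d$ with $1$-Lipschitz score and second moment $O(d)$, there are three regimes. For $\lambda\lesssim 1/d$, Langevin dynamics succeeds from a cold start in polynomial time, however multimodal the target is. For $\lambda\gtrsim\sqrt d$, rejection sampling succeeds. Everywhere in between, up to logarithmic factors, every algorithm needs superpolynomially many queries in the worst case, even with uniformly accurate scores at all noise levels. The positive result rests on a sharp log-Sobolev inequality for typical conditionals of the coupling, which assumes no isoperimetry of the target.
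\end{abstract}

\section{Introduction}

Entropy regularized optimal transport matches a source distribution $\sigma$ to a target distribution $\tau$ through the \emph{Sinkhorn coupling} $\pi^*$. To transport a point $x$, one draws from the conditional law $\pi^*_x$ of $Y$ given $X=x$. At large scale this is done in two stages. First, dual potentials are trained by stochastic optimization \cite{seguy}. Second, the potentials are used to generate a sample.

For the second stage, Daniels, Maunu and Hand \cite{dmh} observed that the score of $\pi_x^*$ is the score of $\tau$ plus a term determined by the potentials. Their method, SCONES, therefore runs Langevin dynamics with a pretrained score model of the target. Later solvers also sample by Langevin dynamics \cite{mokrov,vareot}. The theory in \cite{dmh} covers the first stage. For the second, its authors suggest that transport should help the dynamics, because $\pi_x^*$ concentrates as $\lambda\to0$. They leave this open, together with the effects of a non-log-concave target and of errors in the learned functions.

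Behind this lies a more basic question. Suppose that both the score model and the potentials have been trained successfully. Can the coupling then be sampled efficiently by any method? We answer both questions, with the following contributions.
\begin{enumerate}
\item We prove that most conditionals of the Sinkhorn coupling satisfy a log-Sobolev inequality with constant $O(\lambda)$, for every semi-log-concave target on a convex body. The threshold on $\lambda$ is sharp up to a constant factor. Across it, the typical relaxation time can jump from $O(1)$ to $e^{d}$.
\item Below this threshold, we prove that SCONES, without annealing and with a confining term, samples in polynomial time. The target needs only a Lipschitz score and a second moment. The guarantee tolerates a dual optimization error and an $L^2$ score error.
\item We determine the logarithm of the query complexity of the problem, for every $\lambda$, up to a fixed power and logarithmic terms. If the target has $L$-Lipschitz score and second moment at most $R^2$, it is governed by the single number
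\begin{equation}\label{eq:Lambda}
\Lambda=\min\big\{\lambda LR\sqrt d,\ R^2/\lambda^2,\ d\big\}.
\end{equation}
In high dimension the problem is thus easy, then hard, then easy as $\lambda$ grows. No algorithm improves on the thresholds of Langevin dynamics and rejection sampling by more than logarithmic factors.
\end{enumerate}

\section{Background and Related Work}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\gamma$ is the standard Gaussian measure.

\subsection{Regularized Optimal Transport}

\begin{dfn}[Sinkhorn Coupling]
Let $\sigma,\tau$ be probability measures on $\R^d$ with finite second moments, and let $\lambda>0$. The Sinkhorn coupling $\pi^*$ minimizes
$K_\lambda(\pi)=\E_\pi[\frac12|x-y|^2]+\lambda\KL(\pi\|\sigma\times\tau)$
over couplings of $\sigma$ and $\tau$.
\end{dfn}

We write the dual variables $\varphi,\psi$ of \cite{dmh} as $f=\frac12|x|^2-\varphi+\lambda$ and $g=\frac12|y|^2-\psi$. The \emph{compatibility function} and, up to an additive constant, the dual objective are then
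\[
M(x,y)=\exp\Big(\frac{\ip xy-f(x)-g(y)}{\lambda}\Big),\qquad
J_\lambda(f,g)=-\E_\sigma f-\E_\tau g-\lambda\E_{\sigma\times\tau}M .
\]

\begin{prop}[See \cite{nutz}]\label{prop:dual}
The Sinkhorn coupling is unique and equals $M^*\,\sigma\times\tau$, where $M^*$ is the compatibility function of integrable maximizers $f^*,g^*$ of $J_\lambda$. These are unique up to adding opposite constants. Conversely, any coupling of the form $M\,\sigma\times\tau$ is the Sinkhorn coupling.
\end{prop}

The marginal constraints read
\begin{equation}\label{eq:schr}
f^*(x)=\lambda\log\int e^{(\ip xy-g^*(y))/\lambda}d\tau(y),\qquad
g^*(y)=\lambda\log\int e^{(\ip xy-f^*(x))/\lambda}d\sigma(x).
\end{equation}
We use them to define $f^*,g^*$ on all of $\R^d$. Both are convex. Optimization error is measured by
$\Gap(f,g)=(J_\lambda(f^*,g^*)-J_\lambda(f,g))/\lambda$.

\subsection{Langevin Sampling and Guided Score Models}

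The log-Sobolev constant $\CLS(\mu)$ is the best constant in $\Ent_\mu(F^2)\le \CLS\,\E_\mu|\nabla F|^2$ for bounded Lipschitz $F$. The Poincar\'e constant $C_{\mathrm P}(\mu)\le\CLS(\mu)/2$ is defined with $\Var_\mu F$ on the left. They are the time scales on which Langevin dynamics converges in entropy and in variance.

Curvature bounds and functional inequalities for Sinkhorn conditionals are known when the target is strongly log-concave or satisfies a weaker convexity condition \cite{chewipooladian,conforti,clp,gozlan}. They hold for every $x$. For a general multimodal target, a bound valid for every $x$ must be exponentially large, and we look instead at typical $x$. That random linear tilts reduce covariance is a familiar principle \cite{eldan}, but small covariance does not exclude distant metastable wells. We exclude them with a positive-temperature version of the sliding paraboloids in the Alexandrov--Bakelman--Pucci method \cite{cc}.

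A target with Lipschitz score and finite second moment can require exponentially many queries to its unsmoothed score \cite{hezhang}. It can nevertheless be sampled in polynomial time from its scores at all noise levels \cite{cll}. Reweighting such a model by a likelihood is again hard, under cryptographic or complexity assumptions \cite{gupta,brunahan,mrr}. Those reductions choose the likelihood freely. Here the likelihood $M(x,\cdot)$ is dictated by $\tau$, $\lambda$ and the Gaussian law of $x$, and hardness holds only in a window of $\lambda$. Our hard instance takes from Gupta et al.\ \cite{gupta} the idea of storing a seed at a coarse scale and a function of the seed at a fine scale.

\section{Conditional Sampling from a Trained Model}

\begin{assn}[Smooth Target]\label{assn}
The source is $\sigma=\gamma$. The target has density $e^{-W}$ on $\R^d$, with $W\in C^2$, $\|\nabla^2W\|\le L$ and $\E_\tau|y|^2\le R^2$. We set $\kappa=LR^2$ and assume $\kappa\ge2d$.
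\end{assn}

The last condition costs little, since integration by parts shows that $\kappa\ge d$ always. For $t\geq0$ let $s_t=\nabla\log(\tau*\Ncl(0,tI))$.

\begin{dfn}[Trained Model]\label{def:model}
Potentials $f,g\in C^2$ are \emph{admissible} if they are convex and
\[
\E_\gamma|\nabla f|^2\le R^2,\qquad \nabla^2g\preceq I/\lambda,\qquad|\nabla g(0)|\le R/\lambda .
\]
An \emph{$\eta$-accurate model} consists of admissible potentials with $\Gap(f,g)\le\eta$ and Borel vector fields $\hat s_t$ with $|\hat s_t(z)-s_t(z)|\le\eta\sqrt L$ for all $z\in\R^d$ and $t\ge0$.
\end{dfn}

The exact potentials are admissible (Lemma \ref{lem:adm}). A \emph{sampler} is a randomized algorithm that receives the parameters, the functions $f,g$ in full, and a point $x$. With one \emph{query} it may evaluate $\hat s_t(z)$ at any $(z,t)$, or draw a fresh exact sample from $\tau$. If its output has law $\hat\pi_x$, its \emph{error} is
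\[
\E_{x\sim\gamma}\TV(\hat\pi_x,\pi^*_x).
\]
This equals the total variation distance between the generated coupling and $\pi^*$. Fix a sufficiently small universal constant $c_0$. Let $Q^*=Q^*(d,L,R,\lambda)$ be the least positive integer $Q$ such that some sampler with at most $Q$ queries has error at most $1/10$, for every target in Assumption \ref{assn} and every $(c_0/\kappa)$-accurate model.

Algorithm \ref{algo} is the sampler of \cite{dmh} at a single noise level. We add a term that confines the iterates, because the target may have heavy tails.

\begin{algorithm}[h]
\caption{SCONES with Confinement.}\label{algo}
\begin{algorithmic}
\STATE{\bfseries Input}: Source point $x$, potential $g$, score estimate $\hat s_0$. Step size $h$, steps $N$, radius $r_0$, stiffness $K$.
\STATE Set $P(y)=\frac K2(|y|-r_0)_+^2$ and draw $y_0\sim\Ncl(0,I/L)$.
\FOR{$j=0\ldots N-1$}
\STATE $y_{j+1}\gets y_j+h\big[\hat s_0(y_j)+(x-\nabla g(y_j))/\lambda-\nabla P(y_j)\big]+\sqrt{2h}\,z_j$, with $z_j\sim\Ncl(0,I)$.
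\ENDFOR
\STATE Output $y_N$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We begin with the effect of transport on mixing. The first theorem allows a general source, and it does not assume Assumption \ref{assn}.

\begin{thm}[Transport Creates Isoperimetry]\label{thm:lsi}
Let $\tau\propto e^{-W}$ on a convex body contained in $B(0,R)$, with $W+\frac L2|y|^2$ convex and $L>0$. Let $\sigma$ have a finite second moment and a density in the Sobolev space $W^{1,1}(\R^d)$, and set $S(\sigma)=\int|\nabla\sigma|$. Then for all $\lambda>0$ and $\alpha\ge16L$,
\[
\sigma\big\{x:\ \CLS(\pi^*_x)>C/\alpha\big\}\le2\lambda\alpha R\,S(\sigma).
\]
In particular, if $\lambda\le\delta/(32LR\,S(\sigma))$, then $\CLS(\pi_x^*)\le C\lambda R\,S(\sigma)/\delta$ with probability at least $1-\delta$.
\end{thm}

For the Gaussian source $S(\gamma)\le\sqrt d$, so the condition is $\lambda LR\sqrt d\lesssim1$. The target itself may have a Poincar\'e constant exponential in $LR^2$. Both the threshold and the failure probability have the right order.

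\begin{prop}[Sharpness]\label{prop:sharp}
For every $d\ge3$ there is a target as in Theorem \ref{thm:lsi}, with $L=1$ and $R=C\sqrt d$, such that for $\sigma=\gamma$ and every $\lambda>0$,
\[
\gamma\big\{x:\ C_{\mathrm P}(\pi_x^*)\ge e^d\big\}\ge1-e^{-c\lambda d}-e^{-d}.
\]
\end{prop}

For the same target, Theorem \ref{thm:lsi} gives $\CLS(\pi^*_x)\le C$ with probability $1-C\lambda d$. Next we account for discretization, unbounded support and both learning errors.

\begin{thm}[Convergence of SCONES]\label{thm:langevin}
Under Assumption \ref{assn}, let $0<\delta<1/2$, $\lambda LR\sqrt d\le c\delta^5$ and $B=\kappa/(\delta\lambda\sqrt L)$. Let $f,g$ be admissible with $\Gap(f,g)\le c\delta^2$. Suppose that either
\begin{enumerate}
\item $\hat s_0$ is $L$-Lipschitz and $\E_\tau|\hat s_0-s_0|^2\le L$, or
\item $\sup|\hat s_0-s_0|^2\le cL\delta^2/\log B$.
\end{enumerate}
Then Algorithm \ref{algo}, with suitable $h,r_0,K$ and $N\le B^C$, has error at most $\delta$.
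\end{thm}

Unguided Langevin dynamics is not robust to $L^2$ score error \cite{cao}. In the first case above, the score error does not even have to decrease with $\delta$.

Proposition \ref{prop:sharp} concerns Langevin dynamics only. Annealing, guidance or resampling might be expected to do better, since they can use the smoothed scores. The next theorem rules this out. It is unconditional.

\begin{thm}[Hardness at Intermediate Regularization]\label{thm:lower}
Let $\kappa=LR^2\ge 2d$, let $k=\lfloor\Lambda^{1/23}\rfloor$ with $\Lambda$ as in \eqref{eq:Lambda}, and suppose $k\ge C\log\kappa$. For every sampler making at most $e^{k/8}$ queries, there are a target satisfying Assumption \ref{assn} and an $e^{-k/8}$-accurate model on which its error is at least $1-3/k$.
\end{thm}

Upper bounds for each of the three terms in $\Lambda$ complete the picture.

\begin{thm}[Query Complexity]\label{thm:main}
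For all $d,L,R,\lambda$ with $\kappa=LR^2\ge2d$,
\[
c\Lambda^{1/23}-C\log\kappa\ \le\ \log Q^*\ \le\ C\Big(1+\min\big\{\lambda LR\sqrt d,\ R^2/\lambda^2,\ d\log\kappa\big\}\Big).
\]
\end{thm}

For $L=1$ and $R^2=2d$, the results read as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Regularization & Cost of sampling with error $1/10$\\ \hline
$\lambda\le c/d$ & $\mathrm{poly}(d,1/\lambda)$ Langevin steps\\
$(\log d)^{24}/d\le\lambda\le\sqrt d/(\log d)^{12}$ & superpolynomial in $d$ for every sampler\\
$\lambda\ge\sqrt d$ & $O(1)$ samples from $\tau$\\ \hline
\end{tabular}
\end{center}
At any fixed $\lambda$ the cost is $\exp(d^{\Omega(1)})$. All results are proven in Section \ref{sec:proofs} of the Appendix.

\section{Discussion and Future Work}

The synergy between transport and Langevin sampling suggested in \cite{dmh} exists, and it holds for every smooth target once $\lambda LR\sqrt d$ is small. At intermediate regularization, successful training does not make conditional sampling possible. This is so although a \emph{pair} $(X,Y)$ is easy to generate at every $\lambda$: draw $Y\sim\tau$, and then draw $X$ from the strongly log-concave law proportional to $M(\cdot,Y)\gamma$. Guarantees in the intermediate regime must therefore use more about the target than smoothness and a good score model.

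Several points remain open. The exponent $1/23$ is not optimized, and we do not know whether $\log Q^*$ is nearly linear in $\Lambda$. The lower bound allows the model a very small error and says nothing about exact oracles. Theorem \ref{thm:langevin} needs a convex learned potential, which an input-convex or log-sum-exp parametrization provides and a generic network does not. We do not address the cost of training at small $\lambda$. Finally, our proofs use the exponential form of $M$, and the thresholds for the other $f$-divergence regularizers in \cite{dmh} are unknown.

\appendix

\section{Properties of the Dual Problem}

\begin{lem}\label{lem:adm}
If $\sigma=\gamma$ and $\E_\tau|y|^2\le R^2$, then $f^*,g^*$ are admissible.
\end{lem}
\begin{proof}
The convex function $f^*$ is finite almost everywhere, hence everywhere, and it has an affine minorant. By \eqref{eq:schr} both potentials are finite and smooth. Differentiating gives $\nabla f^*=\E[Y|X]$, $\nabla g^*=\E[X|Y]$ and $\nabla^2g^*=\Cov(X|Y)/\lambda$. The first identity gives $\E|\nabla f^*|^2\le R^2$. The law of $X$ given $Y$ is $1$-strongly log-concave, so $\nabla^2g^*\preceq I/\lambda$ by the Brascamp--Lieb inequality. Since $\E\nabla g^*(Y)=\E X=0$, we get $|\nabla g^*(0)|\le\E|Y|/\lambda\le R/\lambda$.
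\end{proof}

The next lemma is a form of the stability theorem of \cite{dmh}. Norms are taken with respect to $\gamma\times\tau$.

\begin{lem}\label{lem:gap}
We have $\Gap(f,g)=\E_{\gamma\times\tau}[M^*\log(M^*/M)-M^*+M]$. If $\Gap(f,g)\le\eta\le1$ and $0\le\vartheta(x,y)\le1$, then
\[
\|\vartheta M-M^*\|_1\le3\sqrt\eta+\E_{\pi^*}[1-\vartheta].
\]
For any $D(x,y)\ge0$, the normalized laws proportional to $D(x,\cdot)\tau$ have error at most $\|D-M^*\|_1$.
\end{lem}
\begin{proof}
The identity follows from $\lambda\E_{\pi^*}\log(M^*/M)=\E_\gamma[f-f^*]+\E_\tau[g-g^*]$. Since $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, Cauchy--Schwarz gives $\|M-M^*\|_1\le\sqrt\eta(2+\sqrt\eta)$. The displayed bound follows by the triangle inequality. Finally, normalizing a positive measure at most doubles its $L^1$ distance to a probability measure.
\end{proof}

The change of variables $y\mapsto\sqrt L\,y$, with both potentials multiplied by $\sqrt L$, replaces $(L,R,\lambda)$ by $(1,R\sqrt L,\lambda\sqrt L)$. It preserves $\kappa$, $\Lambda$ and Definition \ref{def:model}. In Sections \ref{sec:langevin}--\ref{sec:upper} we therefore take $L=1$, so that $\kappa=R^2\ge2d$. Then $|\nabla W(0)|\le R$, because $\E_\tau\nabla W=0$.

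\section{Proofs}\label{sec:proofs}

\subsection{Log-Sobolev Inequality for Typical Conditionals}

The main step shows that a random tilt of an arbitrary measure has Gaussian tails, in norm, around a suitable center.

\begin{lem}[Isolation]\label{lem:iso}
Let $\alpha>0$, and let $\nu$ be a nonzero measure on $\R^d$ such that
$\mathcal L(\theta)=\log\int e^{\ip\theta y+\alpha|y|^2/2}d\nu$ is finite for all $\theta$. Let $\nu_x$ be the probability measure proportional to $e^{\ip xy/\lambda}\nu$. There is a smooth map $m:\R^d\to\R^d$ with the following properties.
\begin{enumerate}
\item The point $m(x)$ is the mean of the probability measure $\tilde\nu_x\propto e^{\alpha|y-m(x)|^2/2}\nu_x$.
\item For every probability density $\sigma\in W^{1,1}$ with $m\in L^1(\sigma)$, the bound
\begin{equation}\label{eq:subg}
\int e^{\alpha|y-m(x)|^2/2}d\nu_x(y)\le\sqrt e
\end{equation}
holds outside a set of $\sigma$-measure at most $2\lambda\alpha\int|m|\,|\nabla\sigma|$.
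\end{enumerate}
\end{lem}
\begin{proof}
The function $\mathcal L$ is smooth and convex, so $\theta\mapsto\theta+\alpha\nabla\mathcal L(\theta)$ is a diffeomorphism of $\R^d$. Define $\theta(x)$, $m(x)$ and $\Sigma(x)$ by
\[
\theta+\alpha\nabla\mathcal L(\theta)=x/\lambda,\qquad m=\nabla\mathcal L(\theta),\qquad\Sigma=\nabla^2\mathcal L(\theta).
\]
Expanding the square shows that $\tilde\nu_x\propto e^{\ip\theta y+\alpha|y|^2/2}\nu$. This measure has mean $m$ and covariance $\Sigma$. Implicit differentiation gives $\lambda\nabla m=\Sigma(I+\alpha\Sigma)^{-1}$, and therefore
\[
\lambda\alpha\dv m=\tr\big[\alpha\Sigma(I+\alpha\Sigma)^{-1}\big]\ge\frac{\alpha\tr\Sigma}{1+\alpha\tr\Sigma}\ge0 .
\]
Integration by parts against cutoffs, together with Fatou's lemma, gives $\E_\sigma\dv m\le\int|m||\nabla\sigma|$. By Markov's inequality, $\lambda\alpha\dv m\le1/2$ outside a set of the stated measure. There $\alpha\tr\Sigma\le1$, and Jensen's inequality gives
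\[
\Big(\int e^{\alpha|y-m|^2/2}d\nu_x\Big)^{-1}=\int e^{-\alpha|y-m|^2/2}d\tilde\nu_x\ge e^{-\alpha\tr\Sigma/2}\ge e^{-1/2}.\qedhere
\]
\end{proof}

Gaussian tails that are strong enough relative to a lower curvature bound imply a log-Sobolev inequality. This principle is due to Wang \cite{wang}; see also \cite{milman}. We include a short proof of the dimension-free form we need. Let $I(\cdot\|\cdot)$ denote relative Fisher information.

\begin{lem}\label{lem:wang}
Let $\mu\propto e^{-U}$, where $U+\frac{\alpha}{32}|y|^2$ is convex with values in $\R\cup\{\infty\}$. If $\int e^{\alpha|y-m|^2/2}d\mu\le\sqrt e$, then $\CLS(\mu)\le C/\alpha$. Moreover, every probability measure $\nu$ satisfies
\begin{equation}\label{eq:dv}
\alpha\,\E_\nu|y-m|^2\le2\KL(\nu\|\mu)+1 .
\end{equation}
\end{lem}
\begin{proof}
Inequality \eqref{eq:dv} is the Donsker--Varadhan inequality. For the first claim, rescale so that $\alpha=1$ and $m=0$. The probability measure $\rho=e^{-|y|^2/16}\mu/Z$ is $\frac1{16}$-strongly log-concave, so $\KL(\nu\|\rho)\le8I(\nu\|\rho)$ by the Bakry--\'Emery criterion \cite{bgl,bl}. Also $Z\ge e^{-1/16}$, by Jensen's inequality and $\E_\mu|y|^2\le1$. For a probability measure $\nu=F^2\mu$ with $F$ bounded and Lipschitz,
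\[
\KL(\nu\|\mu)\le\KL(\nu\|\rho)+\tfrac1{16}\le16I(\nu\|\mu)+\tfrac14\E_\nu|y|^2+\tfrac1{16}.
\]
Inserting \eqref{eq:dv} and rearranging gives, for all bounded Lipschitz $F$,
\begin{equation}\label{eq:defect}
\Ent_\mu(F^2)\le128\,\E_\mu|\nabla F|^2+\tfrac58\E_\mu F^2 .
\end{equation}
If $\mu(F\ne0)\le1/2$, then $\Ent_\mu(F^2)\ge\log2\cdot\E_\mu F^2$, and $\log2>5/8$. Applying \eqref{eq:defect} to the positive and negative parts of $F$ minus a median therefore gives $C_{\mathrm P}(\mu)\le C$. Rothaus' inequality \cite{bgl} states that $\Ent(F^2)\le\Ent((F-\E F)^2)+2\Var F$. Together with \eqref{eq:defect} it gives $\CLS(\mu)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Apply Lemma \ref{lem:iso} to the finite, compactly supported measure $\nu=e^{-g^*/\lambda}\tau$. Then $\nu_x=\pi_x^*$ and $|m|\le R$. Since $g^*$ is convex and $L\le\alpha/16$, Lemma \ref{lem:wang} applies wherever \eqref{eq:subg} holds. For the last claim take $\alpha=\delta/(2\lambda RS(\sigma))$.
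\end{proof}

\subsection{Sharpness of the Threshold}

From now on, fix a smooth function $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
A maximal $R/4$-separated set $\{y_i\}\subset B(0,R/2)$ has at least $2^d$ points. On $B(0,R)$ define
\[
W(y)=-c_1R^2\sum_i\zeta\big(256|y-y_i|^2/R^2\big),
\]
with $c_1$ so small that $\|\nabla^2W\|\le1$. The balls $B_i=B(y_i,R/16)$ have equal $\tau$-mass, at most $2^{-d}$. The complement $O$ of their union has $\tau(O)\le32^de^{-c_1R^2}\le e^{-4d}$ once $R=C\sqrt d$. Hence $\pi^*_x(O)\le e^{-3d}$ outside a set of measure $e^{-d}$.

Let $p_i(x)=\pi_x^*(B_i)$. The sets $E_i=\{p_i>1/2\}$ are disjoint and $\gamma(E_i)\le2^{1-d}$. Put $h=\lambda d/(2R)$ and $E_i'=\{x:B(x,h)\subset E_i\}$. For nonempty $E_i$ write $\gamma(E_i)=\Phi(-a_i)$, where $\Phi$ is the normal distribution function, so that $a_i\ge c\sqrt d$. Gaussian isoperimetry gives
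\[
\gamma(E_i')\le\Phi(-a_i-h)\le e^{-a_ih}\gamma(E_i).
\]
Thus $\gamma(\bigcup_iE_i')\le e^{-c\lambda d}$.

Fix $x$ outside both exceptional sets. The function $\log(1-p_i)$ is $2R/\lambda$-Lipschitz, since its gradient is a difference of two conditional means divided by $\lambda$. So $1-p_i(x)\ge e^{-d}/2$ for every $i$. We can now split the balls into two groups of $\pi_x^*$-mass at least $1/4$ and $e^{-d}/4$. Indeed, take for the first group one ball of mass at least $1/4$ if there is one, and otherwise add balls until their mass reaches $1/4$.

Distinct balls are at distance at least $R/8\ge1$. So there is a bounded $1$-Lipschitz function $F$ equal to $1$ on the first group and $0$ on the second. It has $\Var F\ge e^{-d}/16$ and $\E|\nabla F|^2\le e^{-3d}$. Hence $C_{\mathrm P}(\pi^*_x)\ge e^{2d}/16\ge e^d$.
\end{proof}

\subsection{Convergence of Algorithm \ref{algo}}\label{sec:langevin}

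\begin{proof}[Proof of Theorem \ref{thm:langevin}]
It suffices to obtain error $C\delta$ and then rescale $\delta$. With $C_1$ a large constant, set
\[
\alpha=C_1\delta^{-3},\quad r_0=R/\sqrt\delta,\quad K=2(1+\alpha)+\lambda^{-2},\quad\beta=2K,\quad h=1/(\beta^2d).
\]
Let $\mu_x\propto e^{-U_x}$, where $U_x(y)=(g(y)-\ip xy)/\lambda+W(y)+P(y)$. Then $U_x+|y|^2/2$ is convex, $\nabla U_x$ is $\beta$-Lipschitz, and $|\nabla U_x(0)|\le K(R+|x|)$. Since $\tau(|y|>r_0)\le\delta$, Lemma \ref{lem:gap} with $\vartheta=e^{-P}$ gives
\begin{equation}\label{eq:close}
\E_\gamma\TV(\mu_x,\pi^*_x)\le4\delta .
\end{equation}

\emph{Isoperimetry.} Because $K>1+\alpha$, Lemma \ref{lem:iso} applies with $\nu_x=\mu_x$. Let $v^2$ be the second moment of $\tilde\nu_x$. Integration by parts gives
\[
d=\E_{\tilde\nu_x}\ip y{\nabla U_x(y)-\alpha(y-m)}\ge(K-1-\alpha)v^2-K(r_0+R+|x|)v .
\]
So $|m(x)|\le v\le2r_0+3R+2|x|$, and $\int|m||\nabla\gamma|\le7r_0\sqrt d$. Thus \eqref{eq:subg} fails with probability at most $14\lambda\alpha r_0\sqrt d\le\delta$. Where it holds, Lemma \ref{lem:wang} applies to $\mu_x$.

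\emph{Score error.} Assume the first condition on $\hat s_0$, so that $E=\hat s_0-s_0$ is $2$-Lipschitz. The set $\{|E|>\delta^{-1/2}\}$ has $\tau$-mass at most $\delta$. By \eqref{eq:close}, it has $\mu_x$-mass at most $1/2$ except with probability $10\delta$. By \eqref{eq:dv}, the ball $B(m,2/\sqrt\alpha)$ has $\mu_x$-mass at least $3/4$. It therefore contains a point where $|E|\le\delta^{-1/2}$, and so
\[
|E(y)|\le2\delta^{-1/2}+2|y-m|\qquad\text{for all }y .
\]
Fix an $x$ with these properties and with $|x|^2\le d/\delta$. This excludes probability at most $12\delta$.

\emph{Discretization.} Let $b=-\nabla U_x+E$ be the drift of the algorithm. Interpolate one step by $y(t)=y_j+tb(y_j)+\sqrt2\,\mathsf B_t$ for $0\le t\le h$, where $\mathsf B$ is a Brownian motion. Let $\rho_t$ be the law of $y(t)$, $H(t)=\KL(\rho_t\|\mu_x)$ and $H_j=H(0)$. The Fokker--Planck equation for the frozen drift and Young's inequality give the interpolation bound of \cite{vw,yw},
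\[
H'(t)\le-\tfrac34I(\rho_t\|\mu_x)+\E|b(y_j)+\nabla U_x(y(t))|^2 .
\]
Since $\E_{\mu_x}\nabla U_x=0$, we have $|\nabla U_x(y)|\le\beta(|y-m|+1)$. By the choice of $h$ and by \eqref{eq:dv}, the last term is at most
\[
2\E|E(y_j)|^2+2\beta^2\big(h^2\E|b(y_j)|^2+2dh\big)\le C\big(\delta^{-1}+\E|y_j-m|^2\big)\le C\big(\delta^{-1}+H_j/\alpha\big).
\]
Using $I\ge c\alpha H$ and integrating,
\[
H_{j+1}\le e^{-c\alpha h}H_j+(1-e^{-c\alpha h})\Big(\frac C{\alpha\delta}+\frac{C}{\alpha^2}H_j\Big).
\]
For large $C_1$ we have $C/\alpha^2\le1/2$, and so $H_N\le e^{-c\alpha hN}H_0+\delta^2$. The log-Sobolev inequality also gives $H_0\le C\E|\nabla U_x(y_0)-y_0|^2\le B^C$. Taking $Nh$ of order $\alpha^{-1}\log B$ gives $H_N\le2\delta^2$ with $N\le B^C$. Pinsker's inequality and \eqref{eq:close} finish the first case.

In the second case, compare with the run that uses the exact score, which the first case covers. By the chain rule, the relative entropy between the two trajectories is at most $\frac14Nh\sup|E|^2\le\delta^2$.
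\end{proof}

\subsection{Lower Bound for All Samplers}

We prove Theorem \ref{thm:lower}. The target has a block $u$ that encodes a seed and a block $a$ that encodes a random hash of the seed. The source point determines the hash value but leaves the seed uncertain, so a conditional sampler has to find a preimage. The same uncertainty makes potentials that ignore the hash nearly optimal. A broad Gaussian background prevents the score at any point from revealing a preimage.

We use throughout that $k\ge C_0\log\kappa$ with $C_0$ as large as needed. In particular $k$ is large, and each factor $\kappa^C$ below is at most $e^{k/100}$. Also $\kappa^{-1}\le\lambda\le\sqrt\kappa$, because $\Lambda\ge1$.

\paragraph{Parameters.} Set
\[
r=k^2\max\{1,\lambda\},\quad A=kr,\quad\omega=k^3r,\quad b=k^5r,\quad
n=\Big\lfloor\min\Big\{\frac d2,\frac{R^2}{64b^2}\Big\}\Big\rfloor,\quad q=\Big\lfloor\frac R{4b\sqrt n}\Big\rfloor .
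\]
Since $R^2/b^2\ge\Lambda/k^{14}\ge k^9$, we have $n\ge ck^9$, $q\ge2$ and $n+k\le d$. Checking the cases $\lambda\le1$ and $\lambda\ge1$ separately gives
\[
\frac{nq\lambda}{b}\ge\frac{\lambda R\sqrt n}{8b^2}\ge c\min\Big\{\frac{\lambda R\sqrt d}{b^2},\frac{\lambda R^2}{b^3}\Big\}\ge \frac{c\Lambda}{k^{21}} .
\]
Hence
\begin{equation}\label{eq:param}
n\min\{1,q\lambda/b\}\ge ck^2 .
\end{equation}
We build the target on points $y=(u,a)\in\R^n\times\R^k$. The remaining coordinates are independent standard Gaussians, for which the model uses exact scores and potentials. They add at most $R^2/2$ to the second moment and nothing to the gap, so we omit them.

\paragraph{The targets.} Let $\Ccl\subset\R$ consist of $q$ points with spacing $b$, symmetric about $0$. Let $[u]\in\Ccl^n$ be the coordinatewise nearest point to $u$. Let $p$ be the uniform mixture of $\Ncl(\xi,\omega^2)$ over $\xi\in\Ccl$. The background measure is $\rho=p^{\otimes n}\times\Ncl(0,\omega^2I_k)$. Define
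\[
\chi(u)=\zeta\Big(\sum_i(8|u_i|/b-1)_+^4\Big),\qquad v(a)=k^2\zeta(|a|^2/r^2).
\]
Then $\chi=1$ if $\|u\|_\infty\le b/8$, and $\chi=0$ if $\|u\|_\infty\ge b/4$. Where the sum inside $\chi$ is at most $1$, its gradient has norm at most $32/b$ and its Hessian is diagonal with entries at most $768/b^2$. So $|\nabla\chi|\le C/b$ and $\|\nabla^2\chi\|\le C/b^2$.

For a function $G:\Ccl^n\to\{\pm1\}^k$, set
\[
V_G(u,a)=\sum_{\xi\in\Ccl^n}\chi(u-\xi)\,v\big(a-2rG(\xi)\big),\qquad\tau_G=e^{V_G}\rho/Z .
\]
The summands have disjoint supports, contained in $\{|a|<A\}$. Hence $0\le V_G\le k^2$, $|\nabla V_G|\le C$ and $\|\nabla^2V_G\|\le C/k^2$. Next, $-(\log p)''(u_i)=\omega^{-2}-\omega^{-4}\Var(\xi_i|u_i)$, where $\xi_i$ is the mixture center. A center $j$ steps from the nearest one has posterior weight at most $e^{-(j^2-|j|)k^4/2}$, so this variance is at most $Cb^2$. It follows that $\|\nabla^2\log\tau_G\|\le C/k^2\le1$.

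Let $\mathbf 1$ be the constant function with value $(1,\dots,1)$, and let $\odot$ denote the coordinatewise product. Define $T_G(u,a)=(u,G([u])\odot a)$ if $|a|\le A$, and $T_G(u,a)=(u,a)$ otherwise. This involution preserves $\rho$ and the Euclidean norm, and $V_G=V_{\mathbf 1}\circ T_G$. So $Z$ does not depend on $G$, and $\tau_G$ is the image of $\tau_{\mathbf 1}$ under $T_G$.

Let $\Omega=\{u:\|u-[u]\|_\infty\le b/8\}$ and $S_G=\{(u,a):u\in\Omega,\ |a-2rG([u])|\le r\}$. We have $\rho(u\notin\Omega)\le2ne^{-k^4/128}$. For $h\in\{\pm1\}^k$, the ball $B(2rh,r/2)$ contains a cube of side $r/\sqrt k$, so its $\Ncl(0,\omega^2I_k)$-mass is at least $k^{-4k}$. Hence $Z\ge\frac12e^{k^2}k^{-4k}$. Outside $S_G$, either $u\notin\Omega$ or $V_G=0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\int_{S_G^c}(1+|y|^4)\,d\tau_G\le\frac{\kappa^C}Z\big(1+e^{k^2}\rho(u\notin\Omega)^{1/2}\big)\le e^{-k^2/2}.
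\end{equation}
On $S_G$ we have $|y|^2\le nq^2b^2/4+A^2\le R^2/32$. Thus every $\tau_G$ satisfies Assumption \ref{assn}.

\paragraph{The potentials.} Let $I_1,\dots,I_q$ be the intervals of radius $b/8$ around the points of $\Ccl$, in increasing order. Let $\bar p$ be $p$ conditioned on their union. Let $w_h$ be the probability measure proportional to $e^{v(a-2rh)}\Ncl(0,\omega^2I_k)$ on $B(2rh,r)$, and let $w=2^{-k}\sum_hw_h$. Put $\tau_0=\bar p^{\otimes n}\times w$. Then $\tau_G$ conditioned on $S_G$ is
\begin{equation}\label{eq:bar}
\bar\tau_G=\bar p^{\otimes n}(du)\,w_{G([u])}(da)=2^k\,1\{\sign a=G([u])\}\,\tau_0 .
\end{equation}
Let $f,g$ be the exact potentials for $(\gamma,\tau_0)$, with compatibility function $M$ and coupling $\pi_0$. They are admissible by Lemma \ref{lem:adm}, and \emph{they do not depend on $G$}. By Proposition \ref{prop:dual}, $\pi_0$ is a product over the $n$ coordinates of $u$ and the block $a$. By \eqref{eq:schr}, $M(\cdot,y)\gamma$ is a probability measure for every $y$.

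\begin{lem}[The Seed Stays Uncertain]\label{lem:coll}
For the Sinkhorn coupling of $\Ncl(0,1)$ and $\bar p$, let $p_j(x)$ be the conditional probability of $I_j$. Then $\theta:=\E[1-\sum_jp_j(X)^2]\ge c\min\{1,q\lambda/b\}$.
\end{lem}
\begin{proof}
We may assume $\theta\le10^{-3}$. Let $E_j=\{|x|\le3:p_j(x)\ge0.9\}$. Since $1-\sum_jp_j^2\ge1-\max_jp_j$, we have $\gamma(\bigcup_jE_j)\ge0.98$. The translates $I_j-\xi$, $\xi\in\Ccl$, are disjoint, so $p(I_j)\le1/q$ and $\bar p(I_j)\le1.01/q$. Hence $\gamma(E_j)\le1.01/(0.9q)$, and at most $0.13q$ of the sets $E_j$ are empty. So at least $q-1-0.26q\ge q/5$ indices $j$ have both $E_j$ and $E_{j+1}$ nonempty.

For such an index take $x\in E_j$ and $x'\in E_{j+1}$. The derivative of $\log(p_{j+1}/p_j)$ is the difference of the conditional means on $I_{j+1}$ and $I_j$, divided by $\lambda$. It lies in $(0,2b/\lambda]$. So $x<x'$, and $p_{j+1}/p_j\in[1/2,2]$ on a subinterval of $[x,x']$ of length at least $\lambda\log2/b$. The conditional laws are exponential tilts, so they increase stochastically with the source point. This gives $p_j+p_{j+1}\ge0.8$ on $[x,x']$. Hence $p_jp_{j+1}\ge1/8$ on the subinterval, and $\theta\ge\sum_j\E[p_jp_{j+1}]\ge cq\lambda/b$.
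\end{proof}

From now on $G$ is a uniformly random function. Write $\Gap_G$ for the gap of $(f,g)$ with target $\tau_G$, and $\pi_G^*$ for the Sinkhorn coupling of $\gamma$ and $\tau_G$.

\begin{lem}[The Potentials Are Nearly Optimal]\label{lem:near}
We have $\E\Gap_G\le e^{-ck^2}$. If $\Gap_G\le e^{-k/8}$, then the event
\[
\mathcal E_G=\{(x,y):G([u])=\sign x_a\}
\]
has $\pi^*_G(\mathcal E_G)\ge1-2/k$. Here $x=(x_u,x_a)$ is split in the same way as $y$.
\end{lem}
\begin{proof}
The probability measure $\hat\pi=M\,\gamma\times\tau_G$ has second marginal $\tau_G$. Write its first marginal as $D\gamma$, and let $\varepsilon=\TV(D\gamma,\gamma)$.

\emph{The first marginal.} We use the second moment argument of the leftover hash lemma \cite{ill}. Let $P_x$ and $Q_x$ be the laws of $[u]$ and $\sign a$ given $x$ under $\pi_0$. By \eqref{eq:bar}, the first marginal of $M\,\gamma\times\bar\tau_G$ has density $2^k\sum_\xi P_x(\xi)Q_x(G(\xi))$ with respect to $\gamma$. Over the choice of $G$, this has mean $1$ and variance at most $2^k\sum_\xi P_x(\xi)^2$. By Lemma \ref{lem:coll} and \eqref{eq:param}, the $\gamma$-average of this bound is $2^k(1-\theta)^n\le e^{-ck^2}$. Together with \eqref{eq:tail}, this gives $\E\varepsilon\le e^{-ck^2}$.

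\emph{The gap.} By Lemma \ref{lem:gap}, $\Gap_G=\KL(\pi_G^*\|\hat\pi)$. On couplings of $\gamma$ and $\tau_G$, the function $\lambda\KL(\cdot\|\hat\pi)$ differs from $K_\lambda$ by a constant. So $\Gap_G\le\KL(\pi\|\hat\pi)$ for every such coupling $\pi$. We may assume $\varepsilon>0$, and we round $\hat\pi$ as in \cite{awr}. Let
\[
\vartheta(x)=\min\{1,1/D(x)\},\qquad e_1(x)=1-\vartheta(x)D(x),\qquad e_2(y)=1-\E_\gamma[\vartheta M(\cdot,y)].
\]
Both $e_1$ and $e_2$ take values in $[0,1]$ and have mean $\varepsilon$. Hence $\pi=(\vartheta M+e_1e_2/\varepsilon)\,\gamma\times\tau_G$ is a coupling. For $z\ge0$ we have $(\vartheta+z)\log(\vartheta+z)\le z(1+\log(1+z))$. Taking $z=e_1e_2/(\varepsilon M)$ gives
\[
\KL(\pi\|\hat\pi)\le\E_{\gamma\times\tau_G}\Big[\frac{e_1e_2}\varepsilon\Big(2+\log\frac1\varepsilon+\log_+\frac1M\Big)\Big].
\]
Both $\gamma$ and $\tau_0$ are centered, so by Jensen's inequality $f(0)+g(0)\le\E_\gamma f+\E_{\tau_0}g\le\E_{\pi_0}\ip xy\le R\sqrt d$. Also, $f$ is $R$-Lipschitz and $g$ is admissible. Therefore $\log_+(1/M)\le\kappa^C(1+|x|^2+|y|^2)$. Cauchy--Schwarz and the fourth moment bound from \eqref{eq:tail} give $\Gap_G\le\kappa^C\sqrt\varepsilon$. The first claim follows.

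\emph{The event.} The measure $w$ is invariant under sign changes of coordinates, and by uniqueness so are its potentials. Under $\pi_0$, given $x$ and the values $|a_j|\ge r$, the sign of $a_j$ therefore differs from that of $x_{a,j}$ with probability at most $e^{-2r|x_{a,j}|/\lambda}$. Integrating and summing gives $\pi_0(\sign a\ne\sign x_a)\le k\lambda/r\le1/k$. By symmetry, the same bound holds when $a$ is drawn from any single $w_h$. So $\mathcal E_G$ has probability at least $1-1/k$ under $M\,\gamma\times\bar\tau_G$. Passing to $\hat\pi$ costs $e^{-k^2/2}$. Passing from $\hat\pi$ to $\pi_G^*$ costs $e^{-k/16}$, by Pinsker's inequality.
\end{proof}

\begin{lem}[Scores Reveal Little]\label{lem:sim}
Let $\eta=e^{-k/8}$. There is a randomized procedure that, given $(z,t)$, reads at most $e^{k/3}$ values of $G$ and returns an estimate of the score $s_t(z)$ of $\tau_G$. For every $G$, $z$ and $t\ge0$, its error exceeds $\eta/2$ with probability at most $e^{-k}$.
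\end{lem}
\begin{proof}
Write $\nabla\log\tau_G(y)=-y/\omega^2+F_G(y)$, where $F_G=(\E[\xi|u]/\omega^2,0)+\nabla V_G$. Then $|F_G|\le\kappa$, and $F_G(y)$ depends on $G$ only through $G([u])$. This settles $t=0$.

For $t>0$ and a measure $\mu$, let $\mu^{z,t}\propto e^{-|y-z|^2/2t}\mu$ denote the posterior. Under $\tau_G^{z,t}$, the mean of $\nabla\log\tau_G$ is $s_t(z)$ and the mean of $y$ is $z+ts_t(z)$. Hence
\[
s_t(z)=\frac{\omega^2\Psi_G-z}{\omega^2+t},\qquad\text{where}\quad\Psi_G=\int F_G\,d\tau_G^{z,t}=\frac{\int F_Ge^{V_G}d\rho^{z,t}}{\int e^{V_G}d\rho^{z,t}} .
\]
It suffices to estimate $\Psi_G$ within $\eta/2$. The last denominator is at least $1$. So if $V_G=V_{G'}$ outside a closed set $\mathcal B$, then
\begin{equation}\label{eq:compare}
|\Psi_G-\Psi_{G'}|\le3\kappa e^{k^2}\rho^{z,t}(\mathcal B).
\end{equation}
Note that $\rho^{z,t}$ is a product measure.

\emph{Case 1: $t\le\omega^2/100$.} Read $G([z_u])$, let $G'$ be the constant function with that value, and return $\Psi_{G'}$. Take for $\mathcal B$ the event that some $u_i$ is within $b/4$ of a center other than $[z_i]$. Fix $i$, let $z'$ be the projection of $z_i$ on the convex hull of $\Ccl$, and let $\ell=|z_i-z'|$. The values of $u_i$ in question are at distance at least $\ell+b/4$ from $z_i$. The interval of radius $b/8$ around $z'$ lies within $\ell+b/8$ of $z_i$. It also lies within $5b/8$ of a center, so its $p$-mass is at least $e^{-k^4}/q$. Therefore
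\[
\rho^{z,t}(\mathcal B)\le nq\exp\Big(k^4-\frac{3b^2}{128t}\Big)\le nq\,e^{-k^4},
\]
and the right side of \eqref{eq:compare} is less than $\eta/2$.

\emph{Case 2: $t>\omega^2/100$ and $|z_a|>t/A$.} Return $\Psi_{\mathbf 1}$, and take $\mathcal B=\{|a|\le A\}$. Under $\rho^{z,t}$, the block $a$ has law $\Ncl(\varsigma z_a/t,\varsigma I)$, where $\varsigma=(t^{-1}+\omega^{-2})^{-1}\ge k^4A^2/101$. Its mean has norm at least $\varsigma/A\ge2A$. So $\rho^{z,t}(\mathcal B)\le e^{-\varsigma/(8A^2)}\le e^{-k^4/808}$, and \eqref{eq:compare} again suffices.

\emph{Case 3: $t>\omega^2/100$ and $|z_a|\le t/A$.} Since $T_G$ maps $\tau_{\mathbf 1}$ to $\tau_G$ and preserves norms,
\[
\Psi_G=\frac{\E[\varpi(Y)F_G(T_GY)]}{\E[\varpi(Y)]},\qquad Y\sim\tau_{\mathbf 1}^{z,t},\quad\varpi(y)=e^{\ip z{T_Gy-y}/t}\in[e^{-2},e^2].
\]
The law of $Y$ does not depend on $G$, and both integrands can be evaluated from one value of $G$. Replace the expectations by averages over independent draws. By Hoeffding's inequality in each coordinate, $C\kappa^2d\,\eta^{-2}(k+\log d)\le e^{k/3}$ draws suffice.
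\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first turn the procedure into a fixed, uniformly accurate model. The scores are jointly continuous in $(z,t)$, and there are finitely many $G$. So we can partition the pairs $(z,t)$ into countably many Borel cells, on each of which the score of every $\tau_G$ oscillates by at most $\eta/2$. Give each cell a representative point and its own independent random tape. On the cell, define $\hat s$ to be the output of Lemma \ref{lem:sim} at the representative if that output is $\eta/2$-accurate. Otherwise, define $\hat s$ to be the true score at the representative. For every $G$ and all tapes, $\hat s$ is $\eta$-accurate everywhere.

Run the sampler on this model with $X\sim\gamma$. Compare it with a simulated run that answers score queries with the unchecked outputs of the procedure. In both runs, a request for a sample is answered by $T_GY$ with $Y\sim\tau_{\mathbf 1}$, which reads one value of $G$. The tape of a cell is fresh when the cell is first visited. So the two runs differ with probability at most $e^{k/8}e^{-k}$.

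At the end of the simulated run, read $G([u])$ at the output point $(u,a)$. In total at most $e^{k/2}$ values of $G$ have been read. The point $X$, the potentials and the tapes are independent of $G$. So each newly read value equals $\sign X_a$ with conditional probability $2^{-k}$. The input-output pair of the real run therefore lies in $\mathcal E_G$ with probability at most
\[
2^{-k}e^{k/2}+e^{-7k/8}\le e^{-k/8}.
\]
By Markov's inequality and Lemma \ref{lem:near}, we can fix $G$ and the tapes so that $\Gap_G\le\eta$ and this probability is at most $2e^{-k/8}$. The model is then $\eta$-accurate. Since $\pi_G^*(\mathcal E_G)\ge1-2/k$, the error is at least $1-3/k$.
\end{proof}

\subsection{Upper Bounds at Every Regularization}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=\lfloor\Lambda^{1/23}\rfloor$. The lower bound is trivial unless $k\ge C\log\kappa$. In that case $e^{-k/8}\le c_0/\kappa$, and Theorem \ref{thm:lower} applies.

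For the upper bound we give three samplers with error $C\delta$, and then fix $\delta$ as a small constant. We take $c_0$ small in terms of $\delta$, so that in particular $\eta=c_0/\kappa\le\delta^2$. Let $r_0=R/\sqrt\delta$.

\emph{The bound $R^2/\lambda^2$.} This is truncated rejection sampling, as in \cite{cd,bp}. Let $\mathcal I=\KL(\pi^*\|\gamma\times\tau)$. Every measure $\mu$ satisfies $|\E_\mu x|^2\le2\KL(\mu\|\gamma)$. Comparing $\pi^*$ with the product coupling therefore gives
\[
\lambda\mathcal I\le\E\ip{\E[X|Y]}Y\le R\sqrt{2\mathcal I},\qquad\text{so}\qquad\mathcal I\le2R^2/\lambda^2 .
\]
Let $M_0=\exp((2R^2/\lambda^2+1)/\delta)$. Since $\E_{\pi^*}\log_+M^*\le\mathcal I+1$, we have $\pi^*(M^*>M_0)\le\delta$. Hence $\|\min(M,M_0)-M^*\|_1\le4\delta$. Draw $y\sim\tau$ and accept it with probability $\min(M(x,y)/M_0,1)$. Outside a set of $x$ of measure $8\delta$, the acceptance rate is at least $1/(2M_0)$. By Lemma \ref{lem:gap}, stopping after $\lceil2M_0\log(1/\delta)\rceil$ trials gives error $C\delta$.

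\emph{The bound $d\log\kappa$.} Suppose $|y-y_0|\le\varrho$ and $\eta\varrho\le\delta/2$. A Riemann sum of $-\hat s_0$ along the segment, with $\lceil2\varrho^2/\delta\rceil$ points, gives an estimate $\hat W(y)$ of $W(y)-W(y_0)$ with error at most $\delta$. Take $y_0=0$ and $\varrho=r_0$. On $B(0,r_0)$ we have $|\nabla W|\le2r_0$. Estimating on a $(\delta/r_0)$-net thus determines $W-W(0)$ within $3\delta$ on this ball, using $\kappa^{Cd}$ queries. Sample from the corresponding approximation of $M(x,\cdot)\tau$ on the ball. By Lemma \ref{lem:gap} the error is $C\delta$.

\emph{The bound $\lambda R\sqrt d$.} We may assume $\lambda R\sqrt d\le d\log\kappa$. We first show that $\nabla f(x)$ locates the conditional. Let
\[
F(x)=\lambda\log\int_{|y|\le r_0}e^{(\ip xy-g(y))/\lambda}d\tau(y),\qquad\mu_x\propto1_{|y|\le r_0}M(x,\cdot)\tau .
\]
The function $F$ is convex and $r_0$-Lipschitz. The law $\mu_x$ has mean $\nabla F(x)$ and covariance $\lambda\nabla^2F(x)$. Gaussian integration by parts gives $\E_\gamma\Delta F\le r_0\sqrt d$ and $\E_\gamma\Delta f\le R\sqrt d$. By Lemma \ref{lem:gap}, the laws $\mu_x$ have error at most $4\delta$, and $\E_\gamma|e^{(F-f)/\lambda}-1|\le4\delta$. So $D=F-f$ satisfies $|D|<\lambda$ with probability at least $1-8\delta$.

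We now use a truncated form of the interpolation inequality for convex functions in \cite{dm}. Let $\bar D$ be $D$ clipped to $[-\lambda,\lambda]$. Since $|\Delta D|\le\Delta F+\Delta f$,
\[
\E_\gamma\big[1_{|D|<\lambda}|\nabla D|^2\big]=\E_\gamma\big[\bar D\,(\ip x{\nabla D}-\Delta D)\big]\le4\lambda r_0\sqrt d .
\]
Let $\varrho^2=1+16\lambda r_0\sqrt d/\delta$. Markov's inequality, applied to $|\nabla D|^2$ and to $|y-\nabla F|^2$, gives
\[
\pi^*\big(|y-\nabla f(x)|>\varrho\big)\le14\delta .
\]
By Lemma \ref{lem:gap}, it suffices to sample $M(x,\cdot)\tau$ on $B(y_0,\varrho)$ with $y_0=\nabla f(x)$.

For small $c_0$ we have $\eta\varrho\le\delta/2$, so the estimate $\hat W$ above is available on this ball. Let $l(y)=\ip{\hat s_0(y_0)}{y-y_0}$. Then $|\hat W+l|\le\varrho^2/2+2\delta\le\varrho^2$ on the ball. Propose $y$ from the known log-concave density proportional to $M(x,y)e^{l(y)}$ on the ball, and accept it with probability
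\[
\exp\big(-\hat W(y)-l(y)-\varrho^2\big)\in[e^{-2\varrho^2},1].
\]
An accepted point has density proportional to $M(x,\cdot)e^{-\hat W}$ on the ball. Stopping after $\lceil e^{2\varrho^2}\log(1/\delta)\rceil$ trials gives error $C\delta$ with $\exp(C(1+\lambda R\sqrt d))$ queries.
\end{proof}

\end{document}
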